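\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\W}{\widetilde{W}_{\Psi_1}}
\newcommand{\dist}{\mathrm{dist}}
\numberwithin{equation}{section}

\begin{document}
\title{Dimension-Free Stability of the Entire Spectrum\\ Via Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The eigenvalues $\lambda_k$ of the weighted Laplacians of two nearby probability measures are compared under a lower curvature bound. For log-concave measures on $\R^n$, $\lambda_k^{-1/2}$ is shown to be Lipschitz with respect to E.~Milman's $\Psi_1$-Lipschitz metric, and hence with respect to $W_\infty$, with a constant independent of both $n$ and $k$. For log-concave densities at total-variation or normalized $W_1$ distance $\delta\le e^{-Ck}$, the relative change of $\lambda_k$ is at most of order $k^2/\log^2(1/\delta)$, and this is optimal. A one-sided bound on the ratio of the densities gives no comparison which is uniform in $k$, even in the plane. For two different $RCD(-\kappa,\infty)$ spaces, an estimate with H\"older exponent $1/2$ is obtained. When the diameters are bounded, it gives a rate in the Cheeger--Colding spectral convergence theorem. The main tool is that, in non-negative curvature, a function with bounded spectrum has a log-Lipschitz majorant of comparable norm.
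\end{abstract}

\section{Introduction}

Consider a Borel probability measure $\nu$ on a complete separable metric space $(X,d)$. Write $|Df|$ for the minimal weak upper gradient of $f\in W^{1,2}(\nu)$; in smooth examples this is $|\nabla f|$. The spectrum of the space is the sequence
\[
\lambda_k(\nu):=\inf_{\substack{H\subset W^{1,2}(\nu)\\ \dim H=k+1}}\ \sup_{f\in H\setminus\{0\}}\frac{\int|Df|^2d\nu}{\int f^2d\nu},\qquad k=0,1,2,\ldots
\]
On a weighted manifold these are the Neumann eigenvalues of the weighted Laplacian, cut off at the bottom of the essential spectrum.

A lower bound on the spectral gap $\lambda_1$ forces Lipschitz functions to concentrate. E.~Milman \cite{M1,M2} proved the converse when the generalized Ricci curvature is non-negative, with constants independent of the dimension. In \cite{M3} he turned this into a method for proving stability: concentration survives a perturbation of the measure for elementary reasons, and curvature converts it back into a functional inequality. Three kinds of perturbation were treated there: those with a one-sided bound on the density, those small in a new metric $\W$, and those small in the Wasserstein distance $W_1$ or in relative entropy. For example, for log-concave $\nu$ and arbitrary $\mu$,
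\begin{equation}\label{eq:old}
\lambda_1(\nu)^{-1/2}\le C\big(\lambda_1(\mu)^{-1/2}+W_1(\mu,\nu)\big).
\end{equation}

The method leaves two questions open. It loses a constant factor even as $\mu\to\nu$, so it does not say whether $\lambda_1$ is continuous uniformly in the dimension. It also says nothing about the rest of the spectrum. In this work we study both questions, for all three kinds of perturbation.

\subsection{Setup}

Our curvature assumption is that $\nu$ has full support and $(X,d,\nu)$ is an $RCD(-\kappa,\infty)$ space for some $\kappa\ge0$ \cite{AGS1}. This covers complete weighted manifolds $(M,g,e^{-\psi}dvol)$ with $Ric_g+Hess_g\psi\ge-\kappa g$. With $\kappa=0$, it also covers every log-concave measure on $\R^n$, regarded on its support. The few consequences we need are listed in Section \ref{sec:pre}.

A positive function $u$ is \emph{$L$-log-Lipschitz} if $\log u$ is $L$-Lipschitz. The \emph{$\Psi_1$-Lipschitz distance} $\W(\mu,\nu)$ of \cite{M3} is the least $\eps$ such that
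\[
e^{-L\eps}\int u\,d\nu\le\int u\,d\mu\le e^{L\eps}\int u\,d\nu
\qquad\text{for all $L$ and all $L$-log-Lipschitz $u$.}
\]
We allow infinite integrals. This distance compares the Laplace transforms of Lipschitz functions, so it measures only how the two measures concentrate. Clearly $\W\le W_\infty$, and the ratio may be arbitrarily small (Remark \ref{rem:weaker}). Throughout, $c,C>0$ denote universal constants.

\subsection{Stability under perturbation of the measure}

Our first result is an analogue of Weyl's perturbation inequality for matrices. Curvature is required of only one measure, and the two may be mutually singular.

\begin{thm}\label{thm:lip}
Let $(X,d,\nu)$ be an $RCD(0,\infty)$ space and $\mu$ any probability measure on $X$. Alternatively, let $\nu$ be log-concave on $\R^n$ and $\mu$ any probability measure on $\R^n$. Then
\[
\lambda_k(\nu)^{-1/2}\le\lambda_k(\mu)^{-1/2}+C\,\W(\mu,\nu)\qquad\forall k\ge1 .
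\]
In particular, any two log-concave measures on $\R^n$ satisfy
\[
\sup_{k\ge1}\big|\lambda_k(\mu)^{-1/2}-\lambda_k(\nu)^{-1/2}\big|\le C\,\W(\mu,\nu)\le C\,W_\infty(\mu,\nu).
\]
\end{thm}

For weaker distances no H\"older estimate is possible, and no estimate is uniform in $k$. There is nevertheless a dimension-free modulus of continuity, and we determine its order.

\begin{thm}\label{thm:weak}
Let $\nu$ have a log-concave density on $\R^n$, let $\mu$ be any probability measure on $\R^n$, and let $k\ge1$. Define $\ell$ by
\[
e^{-\ell}=\min\big(d_{TV}(\mu,\nu),\ \sqrt{\lambda_k(\nu)}\,W_1(\mu,\nu)\big).
\]
If $\ell\ge Ck$, then
\[
\lambda_k(\mu)\le\Big(1+C\frac{k^2}{\ell^2}\Big)\lambda_k(\nu).
\]
For every such $k$ and $\ell$, the order $k^2/\ell^2$ is attained by two log-concave measures on the line.
\end{thm}

By Pinsker's inequality, this also covers perturbations of small relative entropy. Finally, when $\nu$ is log-concave and $d\nu/d\mu\le\sqrt2$, it is known that $\lambda_1(\nu)\ge c\lambda_1(\mu)$ \cite{M1,M3}. This principle does not extend to the whole spectrum.

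\begin{prop}\label{prop:one}
For arbitrarily large $k$ there are log-concave measures $\mu,\nu$ on $\R^2$ with $d\nu/d\mu\le\sqrt2$ and $\lambda_k(\nu)\le Ck^{-1/6}\lambda_k(\mu)$.
\end{prop}

\subsection{Stability under perturbation of the space}

We may also allow negative curvature, and change the underlying space.

\begin{thm}\label{thm:space}
Let $(X,d,\nu)$ be an $RCD(-\kappa,\infty)$ space, and $(Y,d,\mu)$ an $RCD(-\kappa',\infty)$ space for some $\kappa'$. Suppose that both are subspaces of one complete separable metric space, and that $d(y,X)\le\eps$ for all $y\in Y$. Fix $k\ge1$ with $\lambda_k(\nu)<\infty$ and set $\omega=\sqrt{\lambda_k(\nu)+\kappa}$. Assume one of the following:
\begin{itemize}
\item[(A)] $\kappa=0$ and $\W(\mu,\nu)\le\eps$;
\item[(B)] $W_\infty(\mu,\nu)\le\eps$;
\item[(C)] $X$ has diameter at most $R$, and some coupling of $\mu$ and $\nu$ gives mass at most $\eta$ to $\{d>\eps\}$.
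\end{itemize}
Put $\beta=0$ in cases (A) and (B), and $\beta=\eta\exp(3R\omega+\kappa R^2)$ in case (C). If $\eps\omega+\beta\le c$, then
\[
\lambda_k(\mu)\le\big(1+C\sqrt{\eps\omega}+C\beta\big)\lambda_k(\nu).
\]
If instead $\mu$ is any probability measure on $X$ itself satisfying (A), (B) or (C), the same holds with $\eps\omega$ in place of $\sqrt{\eps\omega}$.
\end{thm}

Let $d_{GHP}$ be the infimum, over isometric embeddings into a common space, of the larger of the Hausdorff and Prokhorov distances. Strassen's theorem provides the coupling in case (C). Applying that case with $X$ the space of smaller $\lambda_k$, we obtain:

\begin{cor}\label{cor:GH}
Let $X,Y$ be $RCD(-\kappa,\infty)$ probability spaces of diameter at most $R$, with $\min(\lambda_k(X),\lambda_k(Y))\le\Lambda$. There is a constant $K=K(\kappa,R,\Lambda)$ such that
\[
|\lambda_k(X)-\lambda_k(Y)|\le K\,d_{GHP}(X,Y)^{1/2}\qquad\text{whenever } d_{GHP}(X,Y)\le1/K .
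\]
\end{cor}

No dimension bound, non-collapsing condition or upper curvature bound is assumed. We do not know whether the exponent $1/2$ is optimal.

\subsection{Concentration determines every eigenvalue}

The method also extends the equivalence of \cite{M1} to all $k$. For a sufficiently small universal $c_0>0$, let $L_k(\nu)$ be the supremum of those $L$ for which there is a subspace $F\subset L^2(\nu)$ with $\dim F\le k$ and
\[
\dist(u,F)\le c_0\|u\|_{L^2(\nu)}\qquad\text{for all $L$-log-Lipschitz } u\in L^2(\nu).
\]
When $F$ consists of the constants, this bounds $\int e^{2g}d\nu/(\int e^gd\nu)^2$ for Lipschitz $g$, which is a form of exponential concentration.

\begin{thm}\label{thm:char}
On an $RCD(0,\infty)$ space, $c_0\sqrt{\lambda_k}\le L_k\le4\sqrt{\lambda_k}$ for all $k\ge1$.
\end{thm}

\subsection{Earlier work}

Estimates such as (\ref{eq:old}) were extended by Barthe--Milman \cite{BM} and Cattiaux--Guillin \cite{CG}. They concern the first eigenvalue or the log-Sobolev constant, and lose a constant factor. The recent dimension-free bound on the Poincar\'e constant of isotropic log-concave measures (see \cite{BK}) also determines $\lambda_1$ up to a constant factor; it is not used here. Funano and Shioya \cite{FS} related higher eigenvalues to concentration, with constants depending on $k$. Klartag and Putterman \cite{KP} proved monotonicity of the whole spectrum of a log-concave measure under Gaussian convolution.

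Continuity of the spectrum under a lower Ricci bound was conjectured by Fukaya \cite{Fu} and proved by Cheeger and Colding \cite{CC}. Infinite-dimensional stability theorems appear in \cite{ASZ,GMS,GV}. These are convergence statements, and we are not aware of a rate under a lower Ricci bound alone. Quantitative results are known for convex domains of fixed dimension \cite{Ro}, and for non-local Laplacians under volume-growth assumptions \cite{BIK}.

Our majorant is a variant of Peetre's maximal function \cite{Pe}. The usual estimates for it rely on volume doubling, which we replace by Wang's dimension-free Harnack inequality \cite{Wa}. The use of isoperimetric minimizers in Section \ref{sec:weak} follows the approach of Gromov, Morgan and Milman (see \cite{M2}).

\subsection{Organization}

Section \ref{sec:pre} recalls the semigroup estimates. Section \ref{sec:major} constructs the majorant and proves Theorem \ref{thm:char}. Theorems \ref{thm:lip} and \ref{thm:space} are proved in Section \ref{sec:strong}, and Theorem \ref{thm:weak} in Section \ref{sec:weak}. Section \ref{sec:one} proves Proposition \ref{prop:one}.

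\section{Preliminaries}\label{sec:pre}

Let $(X,d,\nu)$ be an $RCD(-\kappa,\infty)$ space, with heat semigroup $P_t=e^{t\Delta}$. We write $\|\cdot\|$ for the norm of $L^2(\nu)$. A Borel function $G\ge0$ is an \emph{upper gradient} of $f$ if $|f(\gamma_1)-f(\gamma_0)|\le\int_\gamma G$ along every rectifiable curve. This notion does not involve a measure. For any $\mu$ with $f,G\in L^2(\mu)$, it implies that $f\in W^{1,2}(\mu)$ and $|Df|\le G$ $\mu$-a.e.

\subsection{The heat semigroup}

We use the following facts.
\begin{itemize}
\item[(P1)] \cite{AGS1} $X$ is a length space, and bounded Lipschitz functions are dense in $W^{1,2}$. The semigroup is given by transition probabilities $p_t(x,\cdot)\ll\nu$, defined for every $x$. For bounded $h$ the function $P_th$ is Lipschitz, with constant at most $\|h\|_\infty/\sqrt t$ if $\kappa=0$.
\item[(P2)] \cite{Wa,Li} For $h\ge0$, $p>1$ and all $x,y\in X$,
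\[
(P_th(y))^p\le P_t(h^p)(x)\exp\Big(\frac{p}{2(p-1)}\Big(\frac1{2t}+\kappa\Big)d(x,y)^2\Big).
\]
\item[(P3)] \cite{Sa} For bounded Lipschitz $h$, $e^{\kappa t}P_t|Dh|$ is an upper gradient of $P_th$.
\item[(P4)] \cite{AGS2} If $\kappa=0$ and $h$ is bounded and Lipschitz, then $P_t(h^2)-(P_th)^2\le2tP_t|Dh|^2$.
\end{itemize}
In (P2) the usual factor $\kappa/(1-e^{-2\kappa t})$ has been bounded by $1/(2t)+\kappa$.

Integrating (P2) with $p=2$ over $x$ in a ball shows that $P_t$ maps $L^2$-convergent sequences to sequences converging uniformly on balls. Hence $P_th$ is continuous and bounded on balls for every $h\in L^2$, and (P3) extends to all $h\in W^{1,2}$.

\subsection{Functions with bounded spectrum}

Let $E_\lambda$ be the spectral subspace of $-\Delta$ for $[0,\lambda]$. By the min-max principle, $\dim E_\lambda\ge k+1$ if $\lambda>\lambda_k$, and $\dim E_\lambda\le k$ if $\lambda<\lambda_k$. Also,
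\begin{equation}\label{eq:dist}
\sqrt\lambda\,\dist(h,E_\lambda)\le\|Dh\|\qquad\forall h\in W^{1,2}.
\end{equation}
On $E_\lambda$ the heat flow can be run backwards. For $f\in E_\lambda$ and $t>0$, put
\[
f_t:=e^{-t\Delta}f,\qquad G_t[f]:=e^{\kappa t}P_t|Df_t| .
\]
Then $\|f_t\|\le e^{\lambda t}\|f\|$ and $\|Df_t\|\le\sqrt\lambda\,e^{\lambda t}\|f\|$. We always use the continuous representative $f=P_tf_t$. By (P3), each $G_t[f]$ is a continuous upper gradient of $f$, and $G_t[f]$ is pointwise non-decreasing in $t$.

\section{Log-Lipschitz majorants}\label{sec:major}

In this section $\kappa=0$. Rescaling the metric reduces statements about $E_\lambda$ to $\lambda=1$.

\begin{lem}\label{lem:M}
For every non-zero $f\in E_1$ there is a $3$-log-Lipschitz function $M[f]$ such that
\[
M[f]\ge f^2+G_1[f]^2,\qquad\int M[f]\,d\nu\le C\|f\|^2 .
\]
\end{lem}

\begin{proof}
Define $M[f](x):=\sup_y\,(f^2+G_1[f]^2)(y)\,e^{-3d(x,y)}$. Suppose that $j-1\le d(x,y)\le j$ for an integer $j\ge1$. Since $f=P_jf_j$ and $G_1[f]\le P_j|Df_j|$, (P2) with $p=2$ and $t=j$ gives
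\[
(f^2+G_1[f]^2)(y)\le e^{j/2}P_j\big(f_j^2+|Df_j|^2\big)(x).
\]
Replacing the supremum over $j$ by a sum, we get
\[
\int M[f]\,d\nu\le\sum_{j\ge1}e^{3-3j}\,e^{j/2}\cdot2e^{2j}\|f\|^2\le C\|f\|^2 .
\]
By the triangle inequality, $M[f](x')\le e^{3d(x,x')}M[f](x)$. Thus $M[f]$ is finite everywhere and $3$-log-Lipschitz.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
An $L$-log-Lipschitz $u\in L^2$ has $\|Du\|\le L\|u\|$. The lower bound therefore follows from (\ref{eq:dist}), taking $F=E_\lambda$ with $\lambda\uparrow\lambda_k$.

For the upper bound, let $\lambda>\lambda_k$ and rescale so that $\lambda=1$. Given $F$ with $\dim F\le k$, choose $f\in E_1$ orthogonal to $F$ with $\|f\|=1$, and write $M=M[f]$. Then
\[
f=(f+2\sqrt M)-2\sqrt M .
\]
The first term lies between $\sqrt M$ and $3\sqrt M$ and has upper gradient $4\sqrt M$. Hence both terms are $4$-log-Lipschitz. If $F$ were admissible for $L=4$, we would get $1=\dist(f,F)\le5c_0\|\sqrt M\|$. This is false for small $c_0$, by Lemma \ref{lem:M}.
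\end{proof}

The next lemma says that a function comparable to a log-Lipschitz one becomes log-Lipschitz under the heat flow. The comparison constant enters only through its logarithm.

\begin{lem}\label{lem:L}
Let $N\in L^1(\nu)$ be $3$-log-Lipschitz, and let $0<t\le1/36$. Then $P_tN$ is $3$-log-Lipschitz. If $0<\delta\le1$ and $\delta N\le w\le N$ a.e., then $P_tw$ is $(1+2\log(1/\delta))/\sqrt t$-log-Lipschitz.
\end{lem}

\begin{proof}
Replacing $N,w$ by $\min(N,m),\min(w,m)$ and letting $m\to\infty$, we may assume that $N$ is bounded. The first claim follows from (P3), since $P_t|DN|\le3P_tN$.

By (P4), $P_t(N^2)-(P_tN)^2\le18tP_t(N^2)\le\frac12P_t(N^2)$. Therefore
\[
P_t(w^2)\le2(P_tN)^2\le2\delta^{-2}(P_tw)^2 .
\]
Let $a=d(x,y)/\sqrt t\in(0,1]$. H\"older's inequality gives
\[
P_t(w^{1+a})\le(P_tw)^{1-a}\big(P_t(w^2)\big)^a\le(2\delta^{-2})^a(P_tw)^{1+a}.
\]
Now (P2) with $p=1+a$ yields $P_tw(y)\le(2\delta^{-2})^ae^{a/4}P_tw(x)$. Since $\log2+1/4<1$ and $X$ is a length space, the second claim follows.
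\end{proof}

\section{Stability under $\W$ and $W_\infty$ perturbation}\label{sec:strong}

\subsection{Comparing norms and energies}

\begin{prop}\label{prop:key}
Let $\lambda>0$, $\omega=\sqrt{\lambda+\kappa}$ and $0<r\le1/(6\omega)$. Let $\mu$ be a probability measure on $X$ satisfying (A), (B) or (C) with $r$ in place of $\eps$, and define $\beta$ as in Theorem \ref{thm:space}. If $f\in E_\lambda$, $\|f\|=1$ and $G=G_{r^2}[f]$, then
\[
\Big|\int f^2d\mu-1\Big|\le C(r\omega+\beta),\qquad\int G^2d\mu\le\lambda\big(1+C(r\omega+\beta)\big).
\]
\end{prop}

\begin{proof}[Proof in cases (B) and (C)]
Put $s=r^2$. Let $v\in W^{1,2}$ and $d(x,y)\le r$. Join $x$ to $y$ by a curve of length at most $2r$. Applying (P3) along the curve, and (P2) at each of its points, we find
\begin{equation}\label{eq:osc}
|P_sv(y)-P_sv(x)|\le O_v(x):=Cr\big(P_s|Dv|^2(x)\big)^{1/2},\qquad\|O_v\|= Cr\|Dv\| .
\end{equation}
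We use this for $v=f_s$ and for $v=u:=|Df_s|$. To estimate $\|Du\|$, note that by (P3),
\[
\|P_tu\|\ge e^{-\kappa t}\|DP_tf_s\|\ge e^{-\omega^2t}\|u\|\qquad\forall t>0 .
\]
Letting $t\to0$, the spectral theorem shows that $u\in W^{1,2}$ and $\|Du\|\le\omega\|u\|$.

Couple $x\sim\nu$ with $y\sim\mu$ as in the hypothesis. On the event $\{d(x,y)\le r\}$,
\[
|f(y)-f(x)|\le O_{f_s}(x),\qquad G(y)\le e^{\kappa s}(P_su+O_u)(x).
\]
The $L^2(\nu)$ norms of the right-hand sides are at most $Cr\omega$ and $\sqrt\lambda\,e^{\omega^2s}(1+Cr\omega)$, respectively. This settles case (B).

In case (C) the remaining event has probability at most $\eta$. Take $t=(1+R\omega)/\omega^2\ge s$, so that $f=P_tf_t$ and $G\le G_t[f]$. Integrating (P2) over $x\in X$ gives
\[
\max\big(\sup f^2,\ \sup G^2/\lambda\big)\le\exp\Big(2\omega^2t+\frac{R^2}{2t}+\kappa R^2\Big)\le\exp(2+3R\omega+\kappa R^2).
\]
So this event contributes at most $C\beta$ and $C\lambda\beta$ to the two estimates.
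\end{proof}

In case (A) we have no such coupling, and can only compare integrals of log-Lipschitz functions. We therefore dominate $G^2$ by a signed sum of such functions, two for each dyadic time.

\begin{proof}[Proof in case (A)]
Rescale so that $\lambda=\omega=1$, and put $s=r^2\le1/36$. With $M=M[f]$, the function $f^2+M$ has upper gradient $2|f|G_1[f]+3M\le4M$, so it is $4$-log-Lipschitz. Applying the definition of $\W$ to $f^2+M$ and to $M$, and subtracting, gives $|\int f^2d\mu-1|\le Cr$.

For the energy, define
\[
U_t:=P_t|Df_t|^2,\qquad w_t:=P_t|Df_{2t}|^2-|Df_t|^2,\qquad N_t:=P_tM[f_{2t}],
\]
where $0<t\le1/36$. Then $G^2\le U_s$ and $U_{2t}=U_t+P_tw_t$. Since $f_t=P_tf_{2t}$, (P3) and Lemma \ref{lem:M} give $0\le w_t\le N_t$ a.e. The function $N_t$ is $3$-log-Lipschitz with $\int N_t\,d\nu\le C$. By the spectral theorem,
\[
\int w_t\,d\nu=\|Df_{2t}\|^2-\|Df_t\|^2\le Ct .
\]
Apply Lemma \ref{lem:L} to $w_t+tN_t$, which lies between $tN_t$ and $2N_t$. It shows that $P_t(w_t+tN_t)$ is $Ct^{-1/2}\log(1/t)$-log-Lipschitz, and its $\nu$-integral is at most $Ct$. Since $e^{-a}\ge1-a$ for all $a\ge0$,
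\[
\int P_t(w_t+tN_t)\,d(\mu-\nu)\ge-Cr\sqrt t\log(1/t).
\]
The function $tP_tN_t$ is $3$-log-Lipschitz, so $\int tP_tN_t\,d(\mu-\nu)\le Crt$. Subtracting,
\begin{equation}\label{eq:step}
\int(U_t-U_{2t})\,d(\mu-\nu)\le Cr\sqrt t\log(1/t).
\end{equation}

Choose $T=2^Js\in(1/72,1/36]$. By Lemma \ref{lem:L}, both $U_T+P_TM[f_T]$ and $P_TM[f_T]$ are $C$-log-Lipschitz, with $\nu$-integrals at most $C$. Hence $\int U_T\,d(\mu-\nu)\le Cr$. Add (\ref{eq:step}) for $t=s,2s,\ldots,T/2$. The dyadic sum of $\sqrt t\log(1/t)$ is bounded, so
\[
\int G^2d\mu\le\int U_s\,d\mu\le\int U_s\,d\nu+Cr\le e^{2s}+Cr\le1+C'r .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lip} and of the last assertion of Theorem \ref{thm:space}]
Suppose first that $\mu$ is a measure on $X$. We may assume $\eps>0$. Take $\lambda$ slightly larger than $\lambda_k(\nu)$, and apply Proposition \ref{prop:key} with $r=\eps$ to a $(k+1)$-dimensional subspace of $E_\lambda$. This subspace injects into $W^{1,2}(\mu)$, and its Rayleigh quotients there are at most $\lambda(1+C\eps\omega+C\beta)$. Letting $\lambda\downarrow\lambda_k(\nu)$ proves the last assertion of Theorem \ref{thm:space}.

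In case (A), this implies $\lambda_k(\mu)^{-1/2}\ge\lambda_k(\nu)^{-1/2}-C\eps$ whenever $\eps\sqrt{\lambda_k(\nu)}\le c$. Otherwise the same inequality is trivial, provided $C\ge1/c$.

If $\nu$ is log-concave and $\mu$ is a measure on $\R^n$, let $\pi$ be the nearest-point projection onto the support of $\nu$. It is $1$-Lipschitz and $\pi_*\nu=\nu$. Hence $\W(\pi_*\mu,\nu)\le\W(\mu,\nu)$, and $G\circ\pi$ is an upper gradient of $f\circ\pi$. The same argument applies to the functions $f\circ\pi$.
\end{proof}

\begin{rem}\label{rem:weaker}
The uniform measures on $[0,1]$ and $[0,1+\eps]$ show that the linear dependence in Theorem \ref{thm:lip} is optimal.

To see that $\W$ can be much smaller than $W_\infty$, let $\nu$ be uniform on $[-1,1]$, and $d\mu/d\nu=1+\eps\,\mathrm{sgn}(x)/(|x|+2\eps)$ for small $\eps$. An $L$-log-Lipschitz $u$ satisfies $|u(x)-u(-x)|\le L|x|(u(x)+u(-x))$. Thus $|\int u\,d(\mu-\nu)|\le\min(L\eps,\frac12)\int u\,d\nu$, and $\W\le2\eps$. Comparing the masses of $[0,1]$ gives $W_\infty\ge\eps\log(1/(2\eps))$.
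\end{rem}

\subsection{Changing the space}

\begin{proof}[Proof of Theorem \ref{thm:space}]
We may assume $\eps>0$. Take $\lambda$ slightly larger than $\lambda_k(\nu)$, and define $\omega,\beta$ using $\lambda$. Put $r=\sqrt{\eps/\omega}$, so that $\eps\le r$ and $r\omega=\eps/r=\sqrt{\eps\omega}$. Using a countable dense subset of $X$, choose a Borel map $\pi:Y\to X$ with $d(y,\pi y)<2\eps$.

If a Borel map $\pi':Y\to X$ moves every point by less than $9r$, then $\pi'_*\mu$ satisfies the hypothesis of Proposition \ref{prop:key} with $10r$ in place of $r$. In case (A) this uses the triangle inequality, the bound $\W\le W_\infty$, and the fact that Lipschitz functions extend from $X$ with the same constant. In particular, $f\mapsto f\circ\pi$ maps $E_\lambda$ into $L^2(\mu)$.

We may assume $\lambda_k(\mu)>0$. Let $0<\lambda'<\lambda_k(\mu)$, and let $F$ be the spectral subspace of $Y$ for $[0,\lambda']$. Since $\dim F\le k$, there is $f\in E_\lambda$ with $\|f\|=1$ and $f\circ\pi\perp F$. Set
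\[
G=G_{100r^2}[f],\qquad\bar G(y)=\sup\{G(x):x\in X,\ d(x,y)<9r\}.
\]
The function $\bar G$ is lower semicontinuous and bounded on balls. Apply Proposition \ref{prop:key} to $\pi_*\mu$, and to $\pi'_*\mu$ for countably valued maps $\pi'$ which nearly attain the supremum. This gives
\begin{equation}\label{eq:two}
\|f\circ\pi\|_{L^2(\mu)}\ge1-C(r\omega+\beta),\qquad\|\bar G\|_{L^2(\mu)}\le\sqrt\lambda\,\big(1+C(r\omega+\beta)\big).
\end{equation}

It remains to replace $f\circ\pi$ by a Sobolev function on $Y$. Consider a curve in $Y$ from $y_0$ to $y_1$ of length $t\le r$. The points $\pi y_0$ and $\pi y_1$ are joined in $X$ by a curve of length less than $t+4\eps$. That curve stays within $8r$ of every point $y$ of the first one. Hence
\[
|f(\pi y_1)-f(\pi y_0)|\le(t+4\eps)\,\bar G(y)\qquad\text{for each such } y .
\]
Now cut an arbitrary rectifiable curve $\gamma$ from $y'$ to $y$ into pieces of length $r$, followed by one shorter piece ending at $y$. With $w=(1+4\eps/r)\bar G$, summation gives
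\[
f(\pi y)\le f(\pi y')+\int_\gamma w+4\eps\bar G(y).
\]
Define $h(y):=\inf\{f(\pi y')+\int_\gamma w\}$, where the infimum is over all $y'$ and all such $\gamma$, including the constant curve. Then
\[
f\circ\pi-4\eps\bar G\le h\le f\circ\pi .
\]
Concatenation of curves shows that $w$ is an upper gradient of $h$. As $Y$ is a length space, $h$ is locally Lipschitz. By (\ref{eq:dist}) on $Y$, with all norms in $L^2(\mu)$,
\[
\sqrt{\lambda'}\,\big(\|f\circ\pi\|-4\eps\|\bar G\|\big)\le\sqrt{\lambda'}\,\dist(h,F)\le(1+4\eps/r)\|\bar G\| .
\]
Insert (\ref{eq:two}), and let $\lambda'\uparrow\lambda_k(\mu)$ and $\lambda\downarrow\lambda_k(\nu)$.
\end{proof}

\section{Stability under $W_1$ and total-variation perturbation}\label{sec:weak}

These distances do not see sets of very small measure, and an eigenfunction may live on such a set. We show that either the low eigenfunctions can be cut off cheaply, or $\nu$ has a long exponential tail which supplies other test functions. The second alternative rests on the following lemma.

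\begin{lem}\label{lem:HK}
Let $\nu=e^{-V}dx$ be a probability measure with $V:\R^n\to\R$ smooth and convex. Suppose that some set of measure $v\in(0,1)$ has $\nu$-perimeter at most $av$. Then there is an $a$-Lipschitz function $\varphi:\R^n\to[\log v,0]$ with $\nu(\varphi\le y)=e^y$ for all $y\in[\log v,0]$.
\end{lem}

\begin{proof}
We use the following standard facts (\cite{Mo}, \cite[Section 2]{M2}), which are elementary for $n=1$. There is a closed set $A$ of measure $v$ and least perimeter $p\le av$. The regular part of $\partial A$ has constant weighted mean curvature $H$. For every point outside $\partial A$, its nearest points on $\partial A$ are regular.

Let $q$ be a regular point, with outer normal $\mathbf n$ and principal curvatures $\sigma_i$. In normal coordinates, $\nu$ has density
\[
J(q,t)=e^{V(q)-V(q+t\mathbf n)}\prod_i(1+t\sigma_i)
\]
with respect to the product of weighted surface measure and $dt$. This holds between the inner and outer cut times, and we put $J=0$ beyond them. The function $J(q,\cdot)$ is log-concave, with value $1$ and logarithmic derivative $H$ at $t=0$.

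Integrating inwards gives $v\le p\int_0^\infty e^{-Ht}dt$, so $H\le p/v\le a$. Going outwards, $\partial_tJ\le aJ$ up to the cut time. Therefore $J(q,r)\le1+a\int_0^rJ(q,t)\,dt$ for all $r\ge0$. The function $m(r)=\nu(d(\cdot,A)\le r)$ is absolutely continuous, and integration over $q$ gives
\[
m'(r)\le p+a(m(r)-v)\le a\,m(r).
\]
Take $\varphi=\log m(d(\cdot,A))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weak}]
We may assume $\ell<\infty$. Take $\lambda$ slightly larger than $\lambda_k(\nu)$, and rescale so that $\lambda=1$. Convolve $\nu$ with a Gaussian of small variance. The inequality $\lambda_k(\nu)<1$ is preserved, since it can be witnessed by smooth compactly supported functions. We may thus assume that $\nu$ is as in Lemma \ref{lem:HK}, and that
\begin{equation}\label{eq:BL}
\Big|\int\phi\,d(\mu-\nu)\Big|\le3e^{-\ell}\max\big(\|\phi\|_\infty,\|\phi\|_{Lip}\big)
\end{equation}
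for all $\phi$. We must show that $\lambda_k(\mu)\le1+Ck^2/\ell^2$.

\medskip\noindent\emph{Step 1: test functions of moderate size.}
Suppose that $\mathcal H$ is a $(k+1)$-dimensional space in which every $h$ with $\|h\|=1$ satisfies
\begin{equation}\label{eq:mod}
\|h\|_\infty,\ \|h\|_{Lip}\le e^{\ell/8},\qquad\|\nabla h\|^2\le\Lambda\le2 .
\end{equation}
Put $s=e^{-\ell/2}$. Everywhere on $\R^n$ we have $|\nabla P_sh|^2\le P_s|\nabla h|^2$. By (P1), the supremum and the Lipschitz constant of the right-hand side are at most $e^{\ell/2}$. For $(P_sh)^2$ they are at most $2e^{\ell/4}$. Hence (\ref{eq:BL}) gives
\[
\int|\nabla P_sh|^2d\mu\le\Lambda+3e^{-\ell/2},\qquad\int(P_sh)^2d\mu\ge1-2s\Lambda-6e^{-3\ell/4}.
\]
So $\lambda_k(\mu)\le\Lambda+Ce^{-\ell/2}$. It suffices to find $\mathcal H$ with $\Lambda\le1+Ck^2/\ell^2$.

\medskip\noindent\emph{Step 2: cutting along the majorant.}
Let $E\subset E_1$ have an orthonormal basis $e_0,\ldots,e_k$, and put $M=\sum_iM[e_i]$. Then $M$ is $3$-log-Lipschitz and $\int M\,d\nu\le C\ell$. By Cauchy--Schwarz, $f^2\le M$ and $|\nabla f|^2\le M$ for every unit vector $f\in E$. Set
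\[
t=\frac{\ell}{40},\qquad\theta=\frac\pi2\min\Big(1,\Big(\frac{\log M}{t}-1\Big)_+\Big),\qquad b=\frac{3\pi}{2t}.
\]
Since $|\nabla\theta|\le b$, every unit vector $f\in E$ satisfies the IMS localization estimate
\begin{equation}\label{eq:IMS}
\|\nabla(f\cos\theta)\|^2+\|\nabla(f\sin\theta)\|^2=\|\nabla f\|^2+\|f\nabla\theta\|^2\le1+b^2 .
\end{equation}

\medskip\noindent\emph{Step 3: the first alternative.}
Suppose that $\|\nabla(f\sin\theta)\|^2\ge(1+2b^2)\|f\sin\theta\|^2$ for all $f\in E$. For a unit vector $f$, write $m=\|f\cos\theta\|^2$. Then (\ref{eq:IMS}) gives
\[
0\le\|\nabla(f\cos\theta)\|^2\le(1+2b^2)m-b^2 .
\]
Thus $m\ge b^2/2$, and the Rayleigh quotient of $f\cos\theta$ is at most $1+2b^2$. This function vanishes where $M\ge e^{2t}$, so its supremum and Lipschitz constant are at most $2e^t$. Hence $\mathcal H=\{f\cos\theta:f\in E\}$ satisfies (\ref{eq:mod}) with $\Lambda=1+2b^2$.

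\medskip\noindent\emph{Step 4: the second alternative.}
Otherwise some $g=f\sin\theta$ has $\|\nabla g\|^2<(1+2b^2)\|g\|^2$. With $a=2\sqrt{1+2b^2}$, Cauchy--Schwarz gives $\int|\nabla g^2|\,d\nu<a\int g^2d\nu$. By the co-area formula, some superlevel set of $g^2$ has measure $v>0$ and perimeter at most $av$. It is contained in $\{M>e^t\}$, so $v\le C\ell e^{-t}\le e^{-T}$, where $T=t/2$.

Take $\varphi$ from Lemma \ref{lem:HK}. Let $\mathcal H$ consist of the functions $h=e^{-\varphi/2}w(\varphi)$, where $w$ vanishes below $-T$, and on $[-T,0]$ is a linear combination of $\sin(\pi jy/T)$, $1\le j\le k+1$. Then $\|h\|^2=\int_{-T}^0w^2dy$, and
\[
\|\nabla h\|^2\le a^2\int_{-T}^0\Big(w'-\frac w2\Big)^2dy\le a^2\Big(\frac14+\frac{\pi^2(k+1)^2}{T^2}\Big)\|h\|^2 .
\]
Because $\ell\ge Ck$, we have $|w|,|w'|\le1$ when $\|h\|=1$. So $\|h\|_\infty,\|h\|_{Lip}\le Ce^{T/2}$, and (\ref{eq:mod}) holds with $\Lambda\le1+Ck^2/\ell^2$. This proves the inequality.

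\medskip\noindent\emph{Optimality.}
Let $\nu=e^{-x}dx$ on $[0,\infty)$, and let $\mu$ be its normalized restriction to $[0,\ell]$. For $k\ge1$,
\[
\lambda_k(\nu)=\frac14,\qquad\lambda_k(\mu)=\frac14+\frac{\pi^2k^2}{\ell^2}.
\]
Here $d_{TV}=e^{-\ell}$ and $W_1=\ell/(e^\ell-1)$, so for $\ell\ge2$ the parameter in the theorem is exactly $\ell$.
\end{proof}

\section{Instability under a one-sided density bound}\label{sec:one}

\begin{proof}[Proof of Proposition \ref{prop:one}]
For a large integer $m$, consider the following probability measures on the strip $\R\times[-1,1]$:
\[
d\nu=Z_\nu^{-1}\exp\Big(-\frac{x^2}{m^2}\Big)dx\,dy,\qquad d\mu=Z_\mu^{-1}\exp\Big(-\frac{x^2}{m^2(2-|y|)}\Big)dx\,dy .
\]
Both are log-concave, since $x^2/z$ is jointly convex and non-increasing in $z>0$. As $1\le2-|y|\le2$, we have $d\nu/d\mu\le Z_\mu/Z_\nu\le\sqrt2$.

Partition the strip into convex cells:
\begin{itemize}
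\item squares of side $1/m$ where $|x|\le2m^2$;
\item rectangles of width $1/m$ and height $2$ where $2m^2\le|x|\le m^3$;
\item the two half-strips where $|x|\ge m^3$.
\end{itemize}
The number $k$ of cells lies between $cm^4$ and $Cm^4$.

The potential of $\mu$ has slope at least $m$ in $|y|$ when $|x|\ge2m^2$, and slope at least $m$ in $|x|$ when $|x|\ge m^3$. By comparison with an exponential variable, the covariance of $\mu$ conditioned on any cell has trace at most $C/m^2$. The spectral gap of a log-concave measure is at least $c$ divided by this trace \cite{KLS}. Every $(k+1)$-dimensional space contains a non-zero function with mean zero on each cell. Therefore $\lambda_k(\mu)\ge cm^2$.

The eigenvalues of the product measure $\nu$ are $2i/m^2+(\pi j/2)^2$, for integers $i,j\ge0$. More than $k$ of them have $i\le Cm^{10/3}$ and $j\le m^{2/3}$. Hence $\lambda_k(\nu)\le Cm^{4/3}\le C'k^{-1/6}\lambda_k(\mu)$.
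\end{proof}

\end{document}
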